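\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\di}{\mathcal{P}_{\text{diag}}}
\newcommand{\od}{\mathcal{P}_{\text{off-diag}}}
\newcommand{\zop}{\zeta_{\text{op}}}
\newcommand{\ti}{{2,\infty}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
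\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\ve}{\bm{e}}\newcommand{\vm}{\bm{m}}
\newcommand{\vn}{\bm{\eta}}\newcommand{\vt}{\bm{t}}
\newcommand{\vv}{\bm{v}}\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\Qs}{\mathbf{Q}^{\star}}
\newcommand{\hU}{\widehat{\mathbf{U}}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\hPi}{\widehat{\bm{\Pi}}}
\newcommand{\hS}{\widehat{S}}

\title{A Short Proof of the Error Bound for\\
Covariate-assisted Grade of Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

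\begin{document}
\maketitle

\begin{abstract}
Xu and Gu estimate mixed membership scores from responses and covariates by applying heteroskedastic principal component analysis to each data source and searching for a simplex in the combined eigenspace. Their main theorem bounds the error uniformly over subjects. Its proof rests on the leave-two-out theory of hollowed Gram matrices, which uses an auxiliary eigenspace for every pair of a row and a column. We show that these pairs are unnecessary. A bound for each column is proved once, for the full eigenspace, and reaches every leave-one-row-out eigenspace by the triangle inequality. The resulting proof is a few pages long and quotes only the inequalities of Weyl, Davis--Kahan and Bernstein. It also removes a squared condition number and a polynomial in the balance parameter from the bound, and it does not require the two sources to have comparable noise levels.
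\end{abstract}

\section{Introduction}

The grade of membership model \citep{woodbury} describes each subject as a convex combination of a few extreme profiles. The mean of the data matrix then has low rank, and the rows of its left singular vectors lie in a simplex whose vertices are the profiles. This geometry leads to fast spectral estimators \citep{mao,chengu}. \citet{xugu} extend the approach to covariates that share the memberships of the responses. They correct both Gram matrices by heteroskedastic principal component analysis \citep[HeteroPCA;][]{zhang} and add them with a weight $\alpha$. Their main result, Theorem~2 of that paper, bounds the largest error in any subject's membership vector, and is the basis for the faster rate that covariates provide.

The difficult part of the theorem is a row-wise bound for the estimated eigenspace. The noise may be sparse, with entries much larger than their standard deviation, and the data matrices may be very wide. \citet{cai} and \citet{yan} handle this regime by a leave-two-out analysis: they remove a row, and then remove each column in turn from the resulting matrix. \citet{xugu} adapt that analysis to two sources through ten key lemmas, which draw on Lemmas 23, 26 and 29--32 of \citet{yan} and Lemmas 2, 7 and 9 of \citet{cai}. Other row-wise analyses of HeteroPCA use series expansions of the spectral projector and need additional assumptions \citep{agterberg,zhouchen}.

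In this paper, we give a self-contained proof with neither a leave-two-out construction nor a series expansion. The second removal serves to show that every noise column has a small projection on a leave-one-row-out eigenspace. We prove this for the full eigenspace instead, and accept the distance between the two eigenspaces as an error term. That distance is the very quantity being estimated, and it comes back with a small coefficient, so it can be absorbed. One short argument then treats rows and columns in turn. We apply it to an oracle Gram matrix with the correct diagonal, as in \citet{agterberg}, so the HeteroPCA iterations need only a deterministic induction.

Our bound is smaller than that of \citet{xugu} by the factor $(1+\alpha+\alpha^2)\kappa_{\max}^2$, and it holds under fewer assumptions. We obtain their stated probability whenever the numbers of items and covariates are at most polynomial in the sample size. In general we obtain the probability that their union bound gives, and we show by an example that the stated one can fail. Their results on identifiability and on item parameters are not revisited.

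Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} states the theorem, explains the argument and compares the assumptions. Section~\ref{sec:disc} discusses related work. The appendices contain the complete proofs.

\section{Methodology}\label{sec:method}

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\ti$ for the largest Euclidean norm of a row. We often use $\|\bA\|_\ti\le\|\bA\|$ and $\|\bA\bA'\|_\ti\le\|\bA\|_\ti\|\bA'\|$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\kappa=\sigma_1/\sigma_K$ for a matrix of rank $K$. The maps $\di$ and $\od$ keep the diagonal and the off-diagonal entries, and $\ve_i$ is the $i$th coordinate vector. For symmetric $\bA$, let $\bQ(\bA)$ be the orthogonal projector onto $K$ leading eigenvectors, with ties broken by a fixed measurable rule.

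We fix two constants: $C_0$ in Assumption~\ref{as:noise} and a probability exponent $\gamma>0$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on these two. The constant $c_0\in(0,1)$ is chosen last, and is sufficiently small in terms of $C_0$ and $\gamma$.

\subsection{Model set up}

We observe responses $\bR\in\{0,1\}^{N\times J}$ and covariates $\bX\in\mathbb{R}^{N\times W}$, with
\[
\bR=\cR+\bE^R,\quad \cR=\bPi\bTheta^\top,\qquad
\bX=\cX+\bE^X,\quad \cX=\bPi\bM^\top .
\]
The rows of $\bPi=(\pi_{ik})\in\mathbb{R}^{N\times K}$ are nonnegative and sum to one. We write $\bY=\cY+\bE^Y$ for either source, $p\in\{J,W\}$ for its number of columns, and $d_Y=\max\{N,p\}$. For a deterministic $\alpha\ge0$, put $\cG=\cR\cR^\top+\alpha\cX\cX^\top$. Let $\bU$ hold the $K$ leading eigenvectors of $\cG$, and let $\Qs=\bU\bU^\top$.

\begin{assumption}[Pure subjects]\label{as:pure}
Every row of $\bI_K$ occurs as a row of $\bPi$.
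\end{assumption}

\subsection{Covariate-assisted spectral estimation}\label{sec:est}

The estimator of \citet[Algorithms 1 and 2]{xugu} has three stages.
\begin{enumerate}
\item For each source, start from $\bN^{(0)}=\od(\bY\bY^\top)$. Obtain $\bN^{(t+1)}$ from $\bN^{(t)}$ by replacing its diagonal with that of its best rank-$K$ approximation. After $t_Y$ iterations, return $\bG_Y=\bN^{(t_Y)}$.
\item Let $\hU$ hold the $K$ leading left singular vectors of $\bG=\bG_R+\alpha\bG_X$. Select $K$ rows of $\hU$ by successive projection \citep{araujo}: at each step, take a row farthest from the linear span of those already taken. Call the list of indices $\hS$.
\item Project each row of $\hU(\hU_{\hS,:})^{-1}$ onto the probability simplex. The result is $\hPi$.
\end{enumerate}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Finite-sample estimation error bounds}

The following assumptions apply to both sources.

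\begin{assumption}[Noise]\label{as:noise}
The entries of $\bE^R$ and $\bE^X$ are jointly independent with mean zero. For some $\sigma(\bY)>0$,
\[
\operatorname{var}(E^Y_{ij})\le\sigma(\bY)^2,\qquad
|E^Y_{ij}|\le B_Y:=C_0\,\sigma(\bY)\frac{\min\{\sqrt p,(Np)^{1/4}\}}{\sqrt{\log d_Y}} .
\]
\end{assumption}

\begin{assumption}[Incoherence]\label{as:inc}
The matrix $\cY$ has rank $K$, and its singular vectors satisfy $\|\bU_Y\|_\ti\le\rho:=\sqrt{\mu K/N}$ and $\|\bV_Y\|_\ti\le\sqrt{\mu K/p}$.
\end{assumption}

\begin{assumption}[Signal strength]\label{as:sig}
We have $\kappa(\cY)\rho\le c_0$ and $\zop(\bY)\le c_0\,\sigma_K(\cY)^2$, where
\[
\zop(\bY)=\sigma(\bY)^2\sqrt{Np}\,\log d_Y+\sigma(\bY)\sigma_1(\cY)\sqrt{N\log d_Y}.
\]
\end{assumption}

Put $\zop(\bG)=\zop(\bR)+\alpha\zop(\bX)$. The matrices $\cR$, $\cX$ and $\cG$ all have the column space of $\bPi$, so
\begin{equation}\label{eq:basic}
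\sqrt{K/N}\le\|\Qs\|_\ti\le\rho,\qquad
\sigma_K(\cG)\ge\sigma_K(\cR)^2+\alpha\sigma_K(\cX)^2\ge\zop(\bG)/c_0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:pure}--\ref{as:sig} hold, and let $t_Y\ge\log\{\sigma_1(\cY)^2/\zop(\bY)\}$ for both sources. Define
\[
\epsilon_0=\sqrt{\frac{\mu K}{N}}\;\frac{\zop(\bG)}{\sigma_K(\cG)},
\]
and suppose that $\kappa(\bPi)^2\sqrt K\,\sigma_1(\bPi)\,\epsilon_0\le c_0$. Then, with probability $1-O(d_R^{-\gamma}+d_X^{-\gamma})$, some permutation matrix $\bP$ satisfies
\[
\|\hPi-\bPi\bP\|_\ti\lesssim\sigma_1(\bPi)\,\kappa(\bPi)^2\,\epsilon_0 .
\]
\end{theorem}

Theorem~2 of \citet{xugu} has $\epsilon=(1+\alpha+\alpha^2)\kappa_{\max}^2\,\epsilon_0$ in place of $\epsilon_0$, in both the hypothesis and the conclusion, where $\kappa_{\max}^2=\kappa(\cR)^2+\kappa(\cX)^2$. Since $\epsilon_0\le\epsilon$, their bound follows from ours. The corresponding result for the eigenspace is in Appendix~\ref{app:sub}.

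We now describe the main step. Scale the data so that $\zop(\bG)=1$; then $\lambda=\sigma_K(\cG)$ is large. Let $\bQ$ be the leading projector of the oracle Gram matrix, let $\bQ'$ be its version without the noise of subject $i$, and put $\delta=\|\bQ-\bQ'\|$. The usual leave-one-out argument bounds $\lambda\delta$ by Bernstein's inequality. The troublesome term is
\[
B_Y\log d_Y\,\max_j\|\vn_j^\top\bQ'\|,
\]
where $\vn_j$ is the $j$th noise column. Because $\bQ'$ depends on $\vn_j$, earlier proofs remove column $j$ as well. We write instead
\[
\|\vn_j^\top\bQ'\|\le\|\vn_j^\top\bQ\|+\|\vn_j\|\,\delta .
\]
The assumptions give $B_Y\log d_Y\,\|\vn_j\|\lesssim1$, so the last term contributes $O(\delta)$ to a bound for $\lambda\delta$ and is absorbed. The first term no longer involves $i$, and removing column $j$ alone controls it.

\subsection{Discussion of assumptions}\label{sec:assump}

Assumptions \ref{as:pure}--\ref{as:sig} follow from the assumptions with the same numbers in \citet{xugu}, read as they are used in that paper's proof. The noise is independent, and its bound applies to both sources. The conditions $N\gtrsim\kappa_{\max}^2\mu K$ and $\kappa(\bPi)^2\sqrt K\sigma_1(\bPi)\epsilon\lesssim1$ hold with a large and a small constant, respectively. The number of iterations is the one required by their Lemma D.1.

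Several of their conditions are not needed. We do not use the balance condition $\sigma(\bX)\sqrt{W\log d_X}\asymp\sigma(\bR)\sqrt{J\log d_R}$, the logarithmic lower bounds on $N$, $J$ and $W$, or the last two inequalities of their Assumption~3. Their condition $\zop(\bY)\ll\sigma_K(\cY)^2/\kappa(\cY)^2$ is relaxed by the factor $\kappa(\cY)^2$.

Their theorem is stated with probability $1-O(d^{-10})$, where $d=\max\{d_R,d_X\}$. As $\gamma$ is arbitrary, Theorem~\ref{thm:main} gives this probability whenever $\log d_R\asymp\log d_X$, in particular when $J$ and $W$ are at most polynomial in $N$. In general, the union bound in their Appendix F.1 gives $1-O(d_R^{-10}+d_X^{-10})$, which is our probability for $\gamma=10$.

This sum cannot always be replaced by $d^{-10}$. Take $K=2$, $\alpha=0$, $J\asymp\log^5N$ and $W\asymp\exp(N^{1/3})$. Let all subjects be pure, about half in each profile. Let half the rows of $\bTheta$ and of $\bM$ be $(3/4,1/4)$ and the other half $(1/4,3/4)$. Take $\sigma(\bR)=1/2$ and covariate noise $\pm\sigma(\bX)$, with $\sigma(\bX)$ set by the balance condition. Their hypotheses hold,\footnote{We read the last two inequalities of their Assumption~3 with the entrywise maximum norm, in agreement with their definition of $\mu$. With the printed norm $\|\cdot\|_\ti$, those inequalities force $\max\{J,W\}\le\mu\le N$. Then $d_R=d_X=d$, and Theorem~\ref{thm:main} gives the stated probability in every case.} the error bound tends to zero, and $\hPi$ depends only on $\bR$. Moving one subject to the other profile changes the probability of each value of $\bR$ by a factor of at most $3^J$. No estimate is within $1/2$ of both membership matrices, even up to permutation. In one of the two models the failure probability is therefore at least $(1+3^J)^{-1}$, which is much larger than $d^{-10}$.

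\section{Discussion}\label{sec:disc}

We have proved the membership error bound of \citet{xugu} by removing one row or one column at a time. For the combined data this takes $N+J+W$ auxiliary eigenspaces, where the leave-two-out construction takes $N(J+W)$ in addition to the $N$ for rows. Working with projectors avoids aligning these eigenspaces by rotations. Each source enters only through its own scale relations \eqref{eq:scale}, which is why no balance condition appears.

Most ingredients are known. Leave-one-out eigenvector analysis closed by a self-bounding inequality comes from \citet{zhong} and \citet{abbe20}. Removing single rows and columns is standard for the ordinary singular value decomposition; see also \citet{zhangzhou}. The oracle matrix, and the separation of statistical from algorithmic error, are due to \citet{agterberg}. Lemma~\ref{lem:hetero} is a version of their deterministic analysis and of the contraction argument of \citet{zhang}. Bounding the hollowed noise matrix by a truncated Bernstein inequality follows \citet{cai}, and the identity \eqref{eq:identity} is of the kind developed by \citet{cape}. Lemma~\ref{lem:spa} reproves what we need from \citet{gillis}, using their strong convexity idea, and passes to memberships as in \citet{mao}. Our contribution is the observation in \eqref{eq:key}, which makes single removals sufficient for hollowed Gram matrices with sparse noise, and the short proof built around it.

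Two other lines of work give related bounds. \citet{abbe22} and \citet{agterberg} measure noise by its sub-Gaussian norm. Under Assumption~\ref{as:noise} that norm can exceed $\sigma(\bY)$ by a power of the dimension, so their results do not imply Theorem~\ref{thm:main}. \citet{zhouchen} already obtain row-wise bounds free of the condition number, for one source and a deflated version of HeteroPCA. Their method tolerates arbitrary ill-conditioning, whereas we need $\kappa(\cY)\rho\le c_0$. Their theorem requires $\mu K^3\lesssim N$, an extra factor $K$ in the signal strength and a slightly smaller bound on the noise entries, and its proof takes more than twenty pages.

The analysis of \citet{yan} also yields distributional approximations for the rows of the estimated eigenspace. We have not examined whether those can be obtained with single removals.

\appendix
\counterwithin{theorem}{section}
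\counterwithin{lemma}{section}

\section{Theoretical guarantees for singular subspaces}\label{app:sub}

Let $\hQ=\hU\hU^\top$, and let $\cO_0$ minimize $\|\hU\cO-\bU\|_F$ over orthogonal matrices $\cO$. The next result sharpens Theorem A.1 of \citet{xugu} in the same way. Only \eqref{eq:proj} is needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sub}
Let Assumptions \ref{as:noise}--\ref{as:sig} hold, with $t_Y$ as in Theorem~\ref{thm:main}. With probability $1-O(d_R^{-\gamma}+d_X^{-\gamma})$,
\begin{equation}\label{eq:proj}
\|\hQ-\Qs\|\lesssim\frac{\zop(\bG)}{\sigma_K(\cG)},\qquad
\|\hQ-\Qs\|_\ti\lesssim\epsilon_0 ,
\end{equation}
and the same two bounds hold for $\hU\cO_0-\bU$.
\end{theorem}

\section{Some auxiliary lemmas}

This section states all the results that we quote. The first combines Weyl's inequality with the $\sin\Theta$ theorem of \citet{dk}.

\begin{lemma}\label{lem:dk}
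Let $\bA_0$ be positive semidefinite of rank $K$, with $\lambda=\sigma_K(\bA_0)$. Let $\bA,\bA'$ be symmetric and within $\lambda/4$ of $\bA_0$ in spectral norm. Then $K$ eigenvalues of $\bA$ are at least $3\lambda/4$, and the others have modulus at most $\|\bA-\bA_0\|$. In particular, $\bQ(\bA)\bA$ is the best rank-$K$ approximation of $\bA$. Moreover,
\[
\|\bQ(\bA)-\bQ(\bA')\|\le\frac{2}{\lambda}\,\|(\bA-\bA')\bQ(\bA')\| .
\]
\end{lemma}

The second is the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}.

\begin{lemma}\label{lem:bern}
Let $\bS_k$ be independent $n\times q$ matrices with mean zero and $\|\bS_k\|\le b$. Suppose that $\sum_k\mathbb{E}\bS_k\bS_k^\top$ and $\sum_k\mathbb{E}\bS_k^\top\bS_k$ have norm at most $w^2$. For $x>0$, we have $\|\sum_k\bS_k\|\le w\sqrt{2x}+bx$ with probability at least $1-(n+q)e^{-x}$.
\end{lemma}

We always take $x=(\gamma+2)\log d_Y$, and mostly use the following special case.

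\begin{lemma}\label{lem:prod}
Let $\bF$ be a submatrix of $\bE^Y$ or of its transpose, with $n$ rows. Let $\bA$ be independent of $\bF$, with rank at most $r$ and at most $d_Y$ columns. With probability at least $1-2d_Y^{-\gamma-1}$,
\[
\|\bF\bA\|\lesssim\sigma(\bY)\sqrt{(n+r)\log d_Y}\,\|\bA\|+B_Y\log d_Y\,\|\bA\|_\ti .
\]
\end{lemma}

\begin{proof}
Condition on $\bA$ and apply Lemma~\ref{lem:bern} to the matrices $F_{ij}\ve_i\bA_{j,:}$. Their norms are at most $B_Y\|\bA\|_\ti$. The two variance sums have norms at most $\sigma(\bY)^2\|\bA\|_F^2\le r\sigma(\bY)^2\|\bA\|^2$ and $n\sigma(\bY)^2\|\bA\|^2$.
\end{proof}

\section{Proofs of estimation guarantee}

\subsection{Three key lemmas}

For a data matrix $\bL$ with mean $\cL$, define the oracle Gram matrix
\[
\bG^\circ_L=\cL\cL^\top+\bZ_L,\qquad \bZ_L=\od(\bL\bL^\top-\cL\cL^\top).
\]
It has the observed off-diagonal entries and the noiseless diagonal. The first lemma contains all the probability in the proof, and the other two are deterministic. They are proved in Appendix~\ref{app:lemmas}.

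\begin{lemma}[Oracle eigenspace]\label{lem:oracle}
Let Assumptions \ref{as:noise}--\ref{as:sig} hold. Let $\bL$ be $\bR$, $\bX$ or $[\bR\mid\sqrt\alpha\bX]$, and let $\zeta$ be $\zop(\bR)$, $\zop(\bX)$ or $\zop(\bG)$ accordingly. Put $\lambda=\sigma_K(\cL)^2$. With probability $1-O(d_R^{-\gamma}+d_X^{-\gamma})$,
\[
\|\bZ_L\|\lesssim\zeta,\qquad \|\bQ(\bG_L^\circ)-\Qs\|_\ti\lesssim\rho\,\zeta/\lambda .
\]
\end{lemma}

\begin{lemma}[HeteroPCA iterations]\label{lem:hetero}
Suppose that $\|\bZ_Y\|\le C_1\zop(\bY)$ and $\|\bQ(\bG_Y^\circ)\|_\ti\le2\rho$. Let Assumptions \ref{as:inc} and \ref{as:sig} hold, with $c_0$ small in terms of $C_1$. Then, for every $t\ge0$,
\[
\|\bN^{(t)}-\bG_Y^\circ\|\le e^{-t}\rho^2\sigma_1(\cY)^2+8C_1\rho\,\zop(\bY).
\]
\end{lemma}

\begin{lemma}[Simplex recovery]\label{lem:spa}
Let Assumption~\ref{as:pure} hold, and let $\hU=\bPi\bT+\bF$, where $\bT$ is invertible and $\|\bF\|_\ti\le\varepsilon$. Put $s=\sigma_K(\bT)$ and $\bar\varepsilon=65\kappa(\bT)^2\varepsilon$. If $\sqrt K\bar\varepsilon\le s/4$, then $\hU_{\hS,:}$ is invertible and $\|\hPi-\bPi\bP\|_\ti\le4\bar\varepsilon/s$ for some permutation matrix $\bP$.
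\end{lemma}

\subsection{Proof of Theorem \ref{thm:sub}}

Work on the event where Lemma~\ref{lem:oracle} holds for all three choices of $\bL$. Since $\zeta/\lambda\le c_0$, each source meets the hypotheses of Lemma~\ref{lem:hetero}. The choice of $t_Y$ then gives $\|\bG_Y-\bG_Y^\circ\|\lesssim\rho\,\zop(\bY)$. For $\bL=[\bR\mid\sqrt\alpha\bX]$ we have $\cL\cL^\top=\cG$ and $\bG_L^\circ=\bG_R^\circ+\alpha\bG_X^\circ$. Hence
\[
\|\bG-\bG_L^\circ\|\lesssim\rho\,\zop(\bG),\qquad\|\bG-\cG\|\lesssim\zop(\bG).
\]
By \eqref{eq:basic}, Lemma~\ref{lem:dk} applies with $\bA_0=\cG$. It gives $\hQ=\bQ(\bG)$, the first bound in \eqref{eq:proj}, and $\|\hQ-\bQ(\bG_L^\circ)\|\lesssim\epsilon_0$. Adding the row-wise bound of Lemma~\ref{lem:oracle} gives the second bound in \eqref{eq:proj}.

If $\theta$ is the largest principal angle between the two subspaces, then $\|\hU\cO_0-\bU\|=2\sin(\theta/2)\le\sqrt2\sin\theta=\sqrt2\|\hQ-\Qs\|$. The row-wise bound follows from $\|\Qs\|_\ti\le\rho$ and the identity $\hU\cO_0-\bU=(\hQ-\Qs)\hU\cO_0+\Qs(\hU\cO_0-\bU)$. \qed

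\subsection{Proof of Theorem \ref{thm:main}}

Work on the event \eqref{eq:proj}. The range of $\Qs$ is the column space of $\bPi$, so $\Qs\hU=\bPi\bT$ for some $K\times K$ matrix $\bT$. Thus $\hU=\bPi\bT+\bF$ with $\bF=(\hQ-\Qs)\hU$, and we have $\|\bF\|_\ti\lesssim\epsilon_0$ and $\|\bF\|\le1/2$. The singular values of $\bPi\bT$ therefore lie in $[1/2,1]$, which gives
\[
\sigma_K(\bT)\ge\frac1{2\sigma_1(\bPi)},\qquad
\sigma_1(\bT)\le\frac1{\sigma_K(\bPi)},\qquad
\kappa(\bT)\le2\kappa(\bPi).
\]
In Lemma~\ref{lem:spa} we thus have $\bar\varepsilon/s\lesssim\sigma_1(\bPi)\kappa(\bPi)^2\epsilon_0\le c_0/\sqrt K$. Its hypothesis holds, and its conclusion is the theorem. \qed

\section{Proofs of the key lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:oracle}}

Multiplying a source by $s>0$ multiplies $\sigma(\bY)$ and $B_Y$ by $s$ and $\zop(\bY)$ by $s^2$, and it preserves Assumptions \ref{as:noise}--\ref{as:sig}. We never use that $\bR$ is binary. We may therefore absorb $\sqrt\alpha$ into $\bX$, dropping $\bX$ if $\alpha=0$, and then rescale so that $\zeta=1$. Now $\bL=\cL+\bE$ consists of one or two blocks $\bY$, each with $\zop(\bY)\le1$, and $\lambda\ge1/c_0$. We drop the subscript $L$, write $\vm_j$ and $\vn_j$ for the $j$th columns of $\cL$ and $\bE$, and put
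\[
\bQ=\bQ(\bG^\circ),\qquad a=\rho+\|\bQ\|_\ti .
\]

For the block under consideration, let $\sigma=\sigma(\bY)$ and $\ell=\log d_Y$. Note that $\ell\ge1$, because $N\ge\rho^{-2}\ge c_0^{-2}$. Define
\[
u=\sigma\sqrt{N\ell},\qquad v=\sigma\sqrt{p\ell},\qquad
\beta=B_Y\ell=C_0\min\{v,\sqrt{uv}\}.
\]
Then $\zop(\bY)=uv+u\sigma_1(\cY)$. Since $\zop(\bY)\le\sigma_1(\cY)^2$, we get $u\le\sigma_1(\cY)$ and hence $u^2\le\zop(\bY)$. For a column $j$ of this block, Assumption~\ref{as:inc} gives $\|\vm_j\|\le\sigma_1(\cY)\sqrt{\mu K/p}=\rho\,u\sigma_1(\cY)/v$. Together with \eqref{eq:basic}, this yields
\begin{equation}\label{eq:scale}
u+\beta\lesssim1,\qquad uv+u\sigma_1(\cY)\le1,\qquad
\beta\|\vm_j\|\lesssim\rho,\qquad \sigma\sqrt{K\ell}\le\rho u .
\end{equation}
We apply Bernstein's inequality $O(d_Y)$ times to each block, each time with failure probability at most $2d_Y^{-\gamma-1}$. Each application is made under the original law. The rest of the argument is deterministic and takes place on the event where all of them succeed.

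\medskip\noindent\textbf{Step 1: spectral norms.}
Lemma~\ref{lem:prod} with $\bF=\bE^Y$ and $\bA=\bI_p$ gives $\|\bE^Y\|\lesssim u+v$. With $\bA=\cY^\top$, it gives $\|\bE^Y\cY^\top\|\lesssim u\sigma_1(\cY)+\rho$. Lemma~\ref{lem:bern}, applied to the scalars $E_{ij}^2-\mathbb{E}E_{ij}^2$, shows that for a suitable constant $C$ the event
\[
\Omega_j=\bigl\{\|\vn_j\|^2\le C(N\sigma^2+B_Y^2\ell)\bigr\}
=\bigl\{\|\vn_j\|^2\le C(u^2+\beta^2)/\ell\bigr\}
\]
fails with probability at most $2d_Y^{-\gamma-2}$. By \eqref{eq:scale} and $\|\vm_j\|\le\sigma_1(\cY)$, we obtain
\begin{equation}\label{eq:norms}
u\|\bY\|\lesssim1,\qquad \|\bE\cL^\top\|\lesssim1,\qquad
\|\vn_j\|\lesssim1,\qquad \|\vn_j\|\,\|\vm_j\|\lesssim1 .
\end{equation}

The matrices $\bH_j=\od(\vn_j\vn_j^\top)$ are independent and have mean zero. They satisfy $\|\bH_j\|\le\|\vn_j\|^2\le NB_Y^2$, and $\mathbb{E}\bH_j^2$ is diagonal with entries at most $N\sigma^4$. So $\bH_j1_{\Omega_j}$ has norm $O(1/\ell)$ and second moment at most $N\sigma^4\bI$. Its mean equals $-\mathbb{E}[\bH_j1_{\Omega_j^c}]$, which has norm at most $2NB_Y^2d_Y^{-2}$. Apply Lemma~\ref{lem:bern} to the centred matrices $\bH_j1_{\Omega_j}-\mathbb{E}[\bH_j1_{\Omega_j}]$ of one block, and add back the $p$ means:
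\[
\|\od(\bE^Y\bE^{Y\top})\|\lesssim\sigma^2\sqrt{Np\ell}+1+B_Y^2\le uv+1+\beta^2\lesssim1 .
\]
Since $\bZ=\od(\bE\cL^\top+\cL\bE^\top+\bE\bE^\top)$ and $\|\od(\bA)\|\le2\|\bA\|$, we conclude that $\|\bZ\|\lesssim1$.

\medskip\noindent\textbf{Step 2: a comparison principle.}
Let $\bG'$ be symmetric with $\|\bG^\circ-\bG'\|\lesssim1$. Put $\bQ'=\bQ(\bG')$ and $\delta=\|\bQ-\bQ'\|$, so that $\|\bQ'\|_\ti\le a+\delta$. For any vector $\vx$ with $\|\vx\|\lesssim1$ and any $h\ge0$,
\begin{equation}\label{eq:transfer}
\|\vx^\top\bQ'\|+\|(\bG^\circ-\bG')\bQ'\|\lesssim h+\delta
\quad\Longrightarrow\quad
\|\vx^\top\bQ\|\lesssim h .
\end{equation}
Indeed, Lemma~\ref{lem:dk} gives $\lambda\delta\lesssim h+\delta$, and $\lambda\ge1/c_0$ then forces $\delta\lesssim h$. Hence $\|\vx^\top\bQ\|\le\|\vx^\top\bQ'\|+\|\vx\|\delta\lesssim h$.

\medskip\noindent\textbf{Step 3: removing a column.}
Fix $j$, and let $\bG'$ be the oracle matrix computed with $\vn_j$ replaced by zero. Then
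\[
\bG^\circ-\bG'=\od(\vn_j\vm_j^\top+\vm_j\vn_j^\top)+\vn_j\vn_j^\top-\di(\vn_j\vn_j^\top),
\]
which has norm $O(1)$ by \eqref{eq:norms}. The projector $\bQ'$ is independent of $\vn_j$, so Lemma~\ref{lem:prod} and \eqref{eq:scale} give
\[
\|\vn_j^\top\bQ'\|\lesssim\sigma\sqrt{K\ell}+\beta\|\bQ'\|_\ti\lesssim a+\delta .
\]
Bounding the first and third terms of $(\bG^\circ-\bG')\bQ'$ in Frobenius norm, we get
\[
\|(\bG^\circ-\bG')\bQ'\|
\le2\|\vn_j\|\|\vm_j\|+\|\vn_j\|\|\vn_j^\top\bQ'\|+\|\vn_j\|^2\|\bQ'\|_\ti
\lesssim\|\vm_j\|+a+\delta .
\]
By \eqref{eq:transfer} with $\vx=\vn_j$,
\begin{equation}\label{eq:col}
\|\vn_j^\top\bQ\|\lesssim\|\vm_j\|+a\qquad\text{for every column }j .
\end{equation}

\medskip\noindent\textbf{Step 4: removing a row.}
Fix $i$, and put $\vz=\bZ\ve_i$ and $\bI_{-i}=\bI-\ve_i\ve_i^\top$. Now take $\bG'=\cL\cL^\top+\bI_{-i}\bZ\bI_{-i}$, with the corresponding $\bQ'$ and $\delta$. Since $Z_{ii}=0$,
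\[
\bG^\circ-\bG'=\ve_i\vz^\top+\vz\ve_i^\top,\qquad\|\vz\|\le\|\bZ\|\lesssim1 .
\]
The definition of $\bZ$ gives $\vz^\top=(\cL_{i,:}\bE^\top+\bE_{i,:}\bL^\top)\bI_{-i}$. Summing over the blocks,
\begin{equation}\label{eq:split}
\vz^\top\bQ'=\cL_{i,:}\bE^\top\bI_{-i}\bQ'+\sum_Y\bE^Y_{i,:}\bA_Y,
\qquad \bA_Y=\bY^\top\bI_{-i}\bQ' .
\end{equation}
As $\cL=\Qs\cL$, the first term has norm at most $\rho\|\cL\bE^\top\|\lesssim\rho$. The row of $\bA_Y$ that belongs to column $j$ is
\begin{equation}\label{eq:key}
\vm_j^\top\bI_{-i}\bQ'+\vn_j^\top\bQ+\vn_j^\top(\bQ'-\bQ)-E_{ij}\bQ'_{i,:} .
\end{equation}
By \eqref{eq:col} and $|E_{ij}|\le\|\vn_j\|\lesssim1$, its norm is $O(\|\vm_j\|+a+\delta)$. Hence \eqref{eq:scale} gives $\beta\|\bA_Y\|_\ti\lesssim a+\delta$. The matrix $\bA_Y$ has rank at most $K$ and does not depend on row $i$ of $\bE$. So Lemma~\ref{lem:prod}, \eqref{eq:scale} and \eqref{eq:norms} give
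\[
\|\bE^Y_{i,:}\bA_Y\|\lesssim\rho u\|\bY\|+\beta\|\bA_Y\|_\ti\lesssim a+\delta .
\]
Thus $\|\vz^\top\bQ'\|\lesssim a+\delta$ by \eqref{eq:split}, and
\[
\|(\bG^\circ-\bG')\bQ'\|\le\|\vz^\top\bQ'\|+\|\vz\|\|\bQ'\|_\ti\lesssim a+\delta .
\]
Applying \eqref{eq:transfer} with $\vx=\vz$, for each $i$, we obtain $\|\bZ\bQ\|_\ti\lesssim a$.

\medskip\noindent\textbf{Step 5: conclusion.}
Let $\bS$ be the inverse of $\bG^\circ$ on the range of $\bQ$, extended by zero on the orthogonal complement. Then $\bS=\bQ\bS$, $\|\bS\|\le2/\lambda$ and $\bQ=\cL\cL^\top\bS+\bZ\bS$. Multiplying the last equation by $\bI-\Qs$ removes the signal term and leaves
\begin{equation}\label{eq:identity}
\bQ-\Qs=\bZ\bQ\bS-\Qs\bZ\bS+\Qs(\bQ-\Qs).
\end{equation}
Lemma~\ref{lem:dk} gives $\|\bQ-\Qs\|\lesssim1/\lambda$. With Step~4 and $\|\Qs\|_\ti\le\rho\le a$, this shows that $\|\bQ-\Qs\|_\ti\lesssim a/\lambda$. In particular $a\le2\rho+O(c_0a)$, so $a\le3\rho$. Therefore $\|\bQ-\Qs\|_\ti\lesssim\rho/\lambda$, which is the claim for $\zeta=1$. \qed

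\subsection{Proof of Lemma \ref{lem:hetero}}

Write $\cG_Y=\cY\cY^\top$, $\lambda=\sigma_K(\cY)^2$, $\zeta=\zop(\bY)$ and $\delta_t=\|\bN^{(t)}-\bG_Y^\circ\|$. The matrix $\bN^{(t)}-\bG_Y^\circ$ is diagonal, and $\delta_0=\max_i(\cG_Y)_{ii}\le\rho^2\sigma_1(\cY)^2$.

Suppose that the bound holds at $t$. Assumption~\ref{as:sig} then gives $\delta_t\le(1+8C_1)c_0^2\lambda$. Put $\bDelta=\bN^{(t)}-\cG_Y$ and $\bQ_t=\bQ(\bN^{(t)})$, so that $\|\bDelta\|\le C_1\zeta+\delta_t\le\lambda/4$. By Lemma~\ref{lem:dk},
\[
\|\bQ_t\|_\ti\le2\rho+2\delta_t/\lambda,\qquad
\|(\bI-\bQ_t)\cG_Y\|\le\|(\bI-\bQ_t)\bN^{(t)}\|+\|\bDelta\|\le2\|\bDelta\| .
\]
The matrix $\bN^{(t+1)}-\bG_Y^\circ$ is the diagonal part of
\[
\bQ_t\bN^{(t)}-\cG_Y=\bQ_t\bDelta-(\bI-\bQ_t)\cG_Y\Qs .
\]
The $(i,i)$ entry has modulus at most $\|\bQ_t\ve_i\|\|\bDelta\|+2\|\bDelta\|\|\Qs\ve_i\|$. Hence
\[
\delta_{t+1}\le(4\rho+2\delta_t/\lambda)(C_1\zeta+\delta_t)\le4C_1\rho\zeta+\delta_t/e ,
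\]
because $4\rho+2C_1\zeta/\lambda+2\delta_t/\lambda\le1/e$ for small $c_0$. As $4+8/e\le8$, the bound holds at $t+1$. \qed

\subsection{Proof of Lemma \ref{lem:spa}}

Let $\vt_1,\dots,\vt_K$ be the rows of $\bT$, and put $\tau=\sigma_1(\bT)$. We show by induction that, after relabelling the profiles, the $k$th selected row is within $\bar\varepsilon$ of $\vt_k$.

Suppose that this holds for the first $m$ selections, where $0\le m\le K$. Let $\bT_m$ be $\bT$ with its first $m$ rows replaced by the selected rows. Then
\begin{equation}\label{eq:Tm}
\sigma_K(\bT_m)\ge s-\sqrt K\bar\varepsilon\ge s/2 .
\end{equation}
Assume that $m<K$, and let $\vv_k$ be the component of $\vt_k$ orthogonal to the selected rows. For $k\le m$ we have $\|\vv_k\|\le\bar\varepsilon\le s/4$. For $k>m$, the vector $\vv_k$ is row $k$ of $\bT_m$ minus a combination of its first $m$ rows. So \eqref{eq:Tm} gives $\|\vv_k\|\ge s/2$ and $\|\vv_k-\vv_l\|^2\ge s^2/2$ for distinct $k,l>m$. In particular, $r=\max_k\|\vv_k\|$ lies in $[s/2,\tau]$.

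Let $i$ be the next selected index, and put $\vv=\sum_k\pi_{ik}\vv_k$. Comparison with a pure subject that attains $r$ gives $r-2\varepsilon\le\|\vv\|\le r$. The nonnegative numbers $q_k=r^2-\|\vv_k\|^2+\|\vv_k-\vv\|^2$ therefore satisfy
\[
\sum_k\pi_{ik}q_k=r^2-\|\vv\|^2\le4\tau\varepsilon .
\]
For $k\le m$ we have $q_k\ge s^2/4-s^2/16\ge s^2/8$. For distinct $k,l>m$ we have $q_k+q_l\ge\|\vv_k-\vv_l\|^2/2\ge s^2/4$. Relabel so that $m+1$ minimizes $q_k$ over $k>m$. Then $q_k\ge s^2/8$ for all $k\ne m+1$, and so $1-\pi_{i,m+1}\le32\tau\varepsilon/s^2$. It follows that
\[
\|\hU_{i,:}-\vt_{m+1}\|\le\varepsilon+2\tau(1-\pi_{i,m+1})\le\bar\varepsilon ,
\]
which completes the induction.

For $m=K$ we have $\bT_K=\hU_{\hS,:}$, so this matrix has an inverse of norm at most $2/s$. With the new labels,
\[
\hU(\hU_{\hS,:})^{-1}-\bPi=\bigl\{\bF+\bPi(\bT-\hU_{\hS,:})\bigr\}(\hU_{\hS,:})^{-1}.
\]
The rows of $\bPi$ are probability vectors, so each row of the matrix in braces has norm at most $\varepsilon+\bar\varepsilon\le2\bar\varepsilon$. Each row of the left side thus has norm at most $4\bar\varepsilon/s$. Projection onto the simplex does not increase the distance to a point of the simplex, and the lemma follows. \qed

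\end{document}
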